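\documentclass[authoryear,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\est}{\check\varphi_T^\Delta}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Aliasing in the zeros of a discretely observed\\ L\'evy-driven storage system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A storage system with subordinator input is inspected on a grid of width $\Delta$. We ask what the observed zeros of the workload, taken alone, reveal about the L\'evy exponent. On no grid do they identify it: the M/M/1, Gamma and inverse Gaussian inputs each produce zeros with exactly the same law as some other input. The zeros do identify an upper bound on the exponent, which is attained precisely when all jumps are multiples of $\Delta$. The corresponding estimator obeys a high-frequency central limit theorem for every input with load below one. For jump activity $\beta<1$ and horizon $T$, it attains the minimax rate $T^{-1/2}+\Delta^{2-\beta}$.
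\end{abstract}

\end{frontmatter}

\section{Introduction}

The behavior of a storage system fed by a non-decreasing L\'evy process is governed by one function, the L\'evy exponent $\varphi$ of its net input. In applications this function has to be learned from periodic inspections of the system. \cite{nmr} do so by drawing Poisson sampling times, rounding them to the inspection grid, and solving a moment equation. Up to a boundary term, their estimator of $\varphi(\alpha)/\alpha$ is the number of sampled workloads that equal zero, divided by the sum of $e^{-\alpha V}$ over all sampled workloads $V$. It is consistent on every grid, so in this respect the rounding is harmless.

The zeros have a special role in that estimator, which raises the question of how much they reveal by themselves. At unrounded Poisson times the answer is simple: the law of the zeros determines $\varphi$. We show that rounding destroys this property, however fine the grid, and we determine the order of the resulting ambiguity.

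\subsection{Approach and main contributions}

Our main result, Theorem~\ref{t:alias}, constructs \emph{aliases}: different inputs whose zeros on the entire grid $0,\Delta,2\Delta,\ldots$ have the same law. It applies for every $\Delta$ to a class containing the M/M/1, Gamma and inverse Gaussian inputs. We add to the time-dependent emptiness probability a function that vanishes on the grid. The work lies in showing that the sum is again the emptiness probability of a storage system, which we do by solving a nonlinear equation in the complex plane and controlling the sign of the resulting L\'evy measure.

Second, we describe what the zeros do determine. They define a function $\varphi_\Delta\geq\varphi$, with equality exactly when the jumps are multiples of $\Delta$. The difference has an explicit bound that is itself determined by the zeros (Theorem~\ref{t:cons}). This bound and the aliases match in order, for inputs of finite intensity as well as for inputs with any index $\beta\in(0,1)$ in the sense of \cite{bg}.

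Third, we study the natural estimator of $\varphi_\Delta$ when the horizon $T$ grows and $\Delta=T^{-\gamma}$. It is asymptotically normal around $\varphi$, at rate $\sqrt T$, whenever $\gamma>1/(4-2\beta)$, with no restriction on $\beta$ (Theorem~\ref{t:clt}). In comparison, the limit theorem of \cite{nmr} uses the workload values and assumes $\beta<1/4$ and $\gamma>1/(2-2\sqrt\beta)$. Finally, the minimax rate for estimation from the zeros is $T^{-1/2}+\Delta^{2-\beta}$ (Theorem~\ref{t:rate}), so the threshold $1/(4-2\beta)$ cannot be lowered.

\subsection{Related literature}

Inference for queues is surveyed by \cite{ant}. Estimators that use workload values on a grid are given by \cite{hp}, \cite{nmr} and \cite{jk}; the last of these estimates the M/G/1 job-size distribution at a nearly parametric rate. Poisson sampling is treated by \cite{rbm} and \cite{r}. Emptiness indicators appear in \cite{rbm} as well, but paired with the preceding workloads. Closest to our setting is \cite{bp}, where the M/G/1 job-size distribution is recovered from fully observed busy periods; see \cite{hpark} for infinitely many servers. On a grid, busy periods can be missed or merged. We know of no published study of what remains identifiable in that case.

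The zeros form a regenerative phenomenon in the sense of \cite{k}, and we use his passage from a $p$-function to its discrete skeleton. That periodic sampling can cause aliasing, while Poisson sampling avoids it, is classical for spectra \citep{ss} and for Markov generators \citep{dg}. Those results do not produce an alias within the class of storage systems. Our construction uses the compactly supported functions with rapidly decaying transforms of \cite{i}. Through Spitzer's identity, our bound on $\varphi_\Delta-\varphi$ is related to the discretization error of the supremum of a L\'evy process, studied by \cite{dl} and \cite{bi}. Small jumps also limit the attainable rate in volatility estimation; see \cite{jr}.

\section{Model}\label{s:model}

Let $J(\cdot)$ be a subordinator without drift, with L\'evy measure $\nu\neq0$ and load $\rho=\int x\,\nu(\dd x)<1$. We call such a measure $\nu$ an \emph{input}. The system starts empty and is drained at unit rate, so its workload is
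\[
V(t)=J(t)-t+L(t),\qquad L(t)=\sup_{s\leq t}\,(s-J(s)).
\]
The L\'evy exponent of the net input is
\[
\varphi(\alpha)=\alpha-\int(1-e^{-\alpha x})\,\nu(\dd x),\qquad \alpha\geq0.
\]
It satisfies $1-\rho\leq\varphi'\leq1$, and we write $\psi$ for its inverse. Throughout, a hat denotes a Laplace transform and a bar denotes the tail of a measure, as in $\bar\nu(x)=\nu((x,\infty))$.

We use the following standard facts, for which we refer to \cite{t}, \cite{p} and \cite{dm}. The variable $L(t)$ is the time that $V$ spends at zero during $[0,t]$. Its inverse $\tau(x)=\inf\{t:L(t)>x\}$ is a subordinator with $\E e^{-q\tau(x)}=e^{-x\psi(q)}$. The emptiness probability $p(t)=\Prob(V(t)=0)$ is continuous, and
\begin{equation}\label{e:p}
p(t)=\E\big(1-J(t)/t\big)^+,\qquad \hat p(q)=1/\psi(q).
\end{equation}

The identity $\varphi(\psi(q))=q$ can be read in two ways. First,
\begin{equation}\label{e:Lambda}
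\psi(q)=q+\int(1-e^{-qy})\,\Lambda(\dd y),\qquad \Lambda=\int\Prob(\tau(x)\in\cdot\,)\,\nu(\dd x).
\end{equation}
Second, $1-q/\psi(q)=\hat\Pi(q)$, where the measure $\Pi=\int\Prob(\tau(x)\in\cdot\,)\bar\nu(x)\,\dd x$ has mass $\rho$. Together these give $\hat\Pi=\hat{\bar\Lambda}\,(1-\hat\Pi)$. Hence $\Pi$ has a density $r\geq0$, and by \eqref{e:p},
\begin{equation}\label{e:r}
r=\bar\Lambda-\bar\Lambda*r,\qquad 1-p(t)=\int_0^t r(s)\,\dd s=\int_0^t\bar\Lambda(s)p(t-s)\,\dd s.
\end{equation}
In particular, $p$ is non-increasing with limit $1-\rho$, and
\begin{equation}\label{e:b}
p(\Delta)\int_0^\Delta\bar\Lambda(s)\,\dd s\;\leq\;1-p(\Delta)\;\leq\; b(\Delta):=\int(x\wedge\Delta)\,\nu(\dd x).
\end{equation}
The second inequality follows from \eqref{e:p} and the subadditivity of $x\mapsto x\wedge\Delta$.

The data are the indicators $\one\{V(n\Delta)=0\}$ for $n\Delta\leq T$. By the Markov property, the gaps $G_1,G_2,\ldots\in\Delta\N$ between successive zeros on the grid are i.i.d. The renewal equation gives
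\begin{equation}\label{e:renewal}
\sum_{n\geq0}e^{-qn\Delta}p(n\Delta)=\frac1{1-\E e^{-qG_1}},\qquad \E G_1=\frac{\Delta}{1-\rho}.
\end{equation}
Thus the zeros of an input $\tilde\nu$ have the same law as those of $\nu$ if and only if $\tilde p(n\Delta)=p(n\Delta)$ for all $n$. We then call $\tilde\nu$ a \emph{$\Delta$-alias} of $\nu$. Aliases also remain indistinguishable in stationarity, where the zeros form the stationary renewal process with the same gaps.

For comparison, let $S_1,S_2,\ldots$ be the epochs of an independent Poisson process of rate $\xi$. By \eqref{e:p}, $\sum_{n\geq1}z^n\,\Prob(V(S_n)=0)=\xi z/\psi(\xi(1-z))$ for $z\in(0,1)$. Since $\psi$ is analytic, the zeros at these epochs determine the input.

\section{Estimator of the L\'evy exponent}

The time $\tau(\Delta)$ needed to accumulate $\Delta$ units of idle time satisfies $\E e^{-\varphi(\alpha)\tau(\Delta)}=e^{-\alpha\Delta}$. It is not observed, but it has the same mean as $G_1$. This suggests counting each observed zero as $\Delta$ units of idle time. Let $m=\max\{k:G_1+\dots+G_k\leq T\}$. For $\alpha>0$, we define $\est(\alpha)$ as the solution $q$ of
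\begin{equation}\label{e:est}
\frac1m\sum_{j=1}^m e^{-qG_j}=e^{-\alpha\Delta}.
\end{equation}
Since $G_j\geq\Delta$, there is exactly one solution, and it lies in $(0,\alpha]$. If $m=0$ we put $\est(\alpha)=0$.

The population version of this estimator is the inverse $\varphi_\Delta$ of the function
\[
\psi_\Delta(q)=-\Delta^{-1}\log\E e^{-qG_1}.
\]
Note that $\psi_\Delta$ is concave, with $1\leq\psi_\Delta'\leq\psi_\Delta'(0)=1/(1-\rho)$.

\section{Consistency}

In this section the grid is fixed and the input is arbitrary.

\begin{theorem}\label{t:cons}
Let $\alpha,\Delta>0$. Then $\est(\alpha)\to\varphi_\Delta(\alpha)$ a.s.\ as $T\to\infty$, and
\begin{equation}\label{e:bracket}
0\leq\varphi_\Delta(\alpha)-\varphi(\alpha)\leq\frac{6\sinh^2(\alpha\Delta/2)}{\Delta}\,\big(1-p(\Delta)\big).
\end{equation}
Moreover, $\varphi_\Delta(\alpha)=\varphi(\alpha)$ if and only if $\nu$ is concentrated on $\Delta\N$.
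\end{theorem}

\begin{remark}\label{r:interval}
All aliases of $\nu$ share $\varphi_\Delta$ and $p(\Delta)$. By \eqref{e:bracket} and \eqref{e:b}, their exponents at $\alpha$ therefore lie in an interval of length $O(\Delta\, b(\Delta))$ as $\Delta\to0$.
\end{remark}

\begin{proof}
The convergence follows from the strong law of large numbers, because the left side of \eqref{e:est} decreases in $q$. From now on let $q=\varphi(\alpha)$.

\smallskip\noindent\textit{$\circ$~Lower bound.}
For $v\in[0,\Delta)$, let $N_v(t)$ be the number of zeros of $V$ in $[0,t]$ that lie on the shifted grid $v,v+\Delta,\ldots$. Then $\int_0^\Delta N_v(t)\,\dd v=L(t)$, and so
\begin{equation}\label{e:jensen}
\int_0^\Delta(N_v(t)-1)^+\,\dd v\geq(L(t)-\Delta)^+ .
\end{equation}
We evaluate this at an independent exponential time $\mathbf e$ of rate $q$. The variable $(N_v(\mathbf e)-1)^+$ counts those zeros on the shifted grid that are followed by another one before $\mathbf e$. By the Markov property, its mean is $e^{-\Delta\psi_\Delta(q)}\,\E N_v(\mathbf e)$. Also, $L(\mathbf e)$ is exponential with rate $\psi(q)$. Taking expectations in \eqref{e:jensen} thus gives
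\[
e^{-\Delta\psi_\Delta(q)}/\psi(q)\geq e^{-\Delta\psi(q)}/\psi(q).
\]
Hence $\psi_\Delta(q)\leq\alpha$, that is, $\varphi(\alpha)\leq\varphi_\Delta(\alpha)$.

\smallskip\noindent\textit{$\circ$~Equality.}
If $\varphi(\alpha)=\varphi_\Delta(\alpha)$, then \eqref{e:jensen} is a.s.\ an equality for almost every $t$. This property does not involve $q$, so $\psi_\Delta=\psi$ everywhere and $\tau(\Delta)$ has the law of $G_1$. Consequently $|\E e^{2\pi\ii\tau(\Delta)/\Delta}|=1$, which forces $\Lambda$ to be concentrated on $\Delta\N$. Then $\tau(x)-x$ is a multiple of $\Delta$ for every $x$. The formula for $\Lambda$ in \eqref{e:Lambda} now shows that $\nu$ is concentrated on $\Delta\N$.

Conversely, let $\nu$ be concentrated on $\Delta\N$. Then $t-L(t)=J(t)$ is a multiple of $\Delta$ at every zero $t$ of $V$, so a zero lies on the grid exactly when $L(t)$ does. Almost surely, $L$ increases immediately after each zero on the grid. Hence $G_1=\tau(\Delta)$ a.s., and $\psi_\Delta=\psi$.

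\smallskip\noindent\textit{$\circ$~Upper bound.}
Put $x=q\Delta$, $y=\alpha\Delta$ and $y'=\Delta\psi_\Delta(q)\leq y$, so that $\hat r(q)=1-x/y$. The function $h(s)=s^2/(4\sinh^2(s/2))$ is decreasing and at most $1$, and the derivative of $1/(1-e^{-s})$ is $-h(s)/s^2$. Let $e_*(t)=e^{-x\lceil t/\Delta\rceil}(e^x-1)/x$, which is the average of $e^{-qs}$ over the grid cell containing $t$. Define
\[
I=\int_0^\infty r(t)\big(e^{-qt}-e_*(t)\big)\,\dd t .
\]
By \eqref{e:renewal} and \eqref{e:r},
\[
\frac1{1-e^{-y'}}=\frac{1-\int_0^\infty r(t)e^{-x\lceil t/\Delta\rceil}\,\dd t}{1-e^{-x}}
=\frac1{1-e^{-x}}-h(x)\Big(\frac1x-\frac1y\Big)+\frac{h(x)I}{x}.
\]
Since $h(x)(1/x-1/y)\geq\int_x^y h(s)s^{-2}\,\dd s$, we obtain
\begin{equation}\label{e:I}
\frac{y-y'}{4\sinh^2(y/2)}\leq\frac1{1-e^{-y'}}-\frac1{1-e^{-y}}\leq\frac{|I|}{x}.
\end{equation}

To bound $I$, let $K(t)=\int_0^t(e^{-qs}-e_*(s))\,\dd s$. This function vanishes on the grid and $|K'|\leq x/2$. Hence $|K(t+v)-K(t)|\leq x(v\wedge\Delta)/2$. By \eqref{e:b}, for every $t\geq0$,
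\[
\Big|\int_0^\infty\bar\Lambda(s)K'(t+s)\,\dd s\Big|=\Big|\int\big(K(t+v)-K(t)\big)\Lambda(\dd v)\Big|\leq\frac x2\,\frac{1-p(\Delta)}{p(\Delta)}.
\]
Inserting $r=\bar\Lambda-\bar\Lambda*r$ in $I=\int rK'$ and using $\int r<1$ gives $|I|\leq x(1-p(\Delta))/p(\Delta)$. Also $|I|\leq x/2$. Using the first bound if $p(\Delta)\geq2/3$ and the second otherwise, we find $|I|\leq\frac32x(1-p(\Delta))$. Finally, $\varphi_\Delta'\leq1$ implies
\[
\varphi_\Delta(\alpha)-\varphi(\alpha)=\varphi_\Delta(y/\Delta)-\varphi_\Delta(y'/\Delta)\leq(y-y')/\Delta,
\]
and \eqref{e:I} completes the proof.
\end{proof}

\section{Aliasing}

We now show that no other estimator can remove the bias found above. We consider inputs of the form
\begin{equation}\label{e:class}
\nu(\dd x)=a\,x^{-1-\theta}e^{-\mu x}\,\dd x+\nu_1(\dd x),\qquad a,\mu>0,\quad\theta\in\{-1\}\cup[0,1).
\end{equation}
Here $\nu_1\geq0$, possibly zero, has a lighter tail than the first term: $\int_{(1,\infty)}e^{\mu'x}\,\nu_1(\dd x)<\infty$ for some $\mu'>\mu$. Its small jumps are unrestricted.

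\begin{theorem}\label{t:alias}
Let $\nu$ be an input of the form \eqref{e:class}.
\begin{itemize}
\item[(i)] For every $\Delta>0$ there is a $\Delta$-alias $\tilde\nu\neq\nu$ with $\frac12\nu\leq\tilde\nu\leq\frac32\nu$.
\item[(ii)] Let $\theta=-1$. Suppose that either $\nu_1$ is finite, in which case we put $\beta=0$, or $\nu_1(\dd x)=a_1x^{-1-\beta}e^{-\mu_1x}\,\dd x$ with $a_1>0$, $\beta\in(0,1)$ and $\mu_1>\mu$. Then there is $c>0$, depending only on $\nu$, such that for every $\Delta\leq1$ the alias in (i) can be chosen with
\[
\tilde\varphi(\alpha)-\varphi(\alpha)\geq c\,\alpha^2e^{-\alpha}\Delta^{2-\beta},\qquad\alpha>0.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) covers the M/M/1 queue ($\theta=-1$), the Gamma process ($\theta=0$), the inverse Gaussian process ($\theta=1/2$), and the sum of the last two that is simulated by \cite{nmr}. For each input in (ii) we have $b(\Delta)=O(\Delta^{1-\beta})$. By Remark~\ref{r:interval}, the set of values $\tilde\varphi(\alpha)$ taken by all its aliases therefore has diameter of exact order $\Delta^{2-\beta}$. We do not determine the order for pure Gamma or inverse Gaussian input.
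\end{remark}

\begin{remark}
Some condition on $\nu$ is needed, as the M/D/1 input $\lambda\delta_{2\Delta}$ has no alias but itself. Indeed, for this input $\Prob(G_1=2\Delta)=0$. A jump smaller than $2\Delta$ can make the system busy at time $\Delta$ and empty at time $2\Delta$, so an alias $\tilde\nu$ lives on $[2\Delta,\infty)$. Its mass is $\lambda$ because $p(\Delta)=e^{-\lambda\Delta}$. By \eqref{e:p}, $\tilde p(3\Delta)=e^{-3\lambda\Delta}(1+\int(3\Delta-x)^+\tilde\nu(\dd x))$, and this equals $p(3\Delta)$ only if all the mass is at $2\Delta$.
\end{remark}

The proof uses two lemmas. The first is the construction of \cite{i}, in the form that we need.

\begin{lemma}\label{l:bump}
Let $\ell>0$, and let $g\geq0$ be continuous, strictly increasing and unbounded on $[0,\infty)$, with $\int_1^\infty g(y)y^{-2}\,\dd y<\infty$. There is a continuous probability density $H$ on $\R$, supported in $[0,\ell]$, such that $|\hat H(q)|\leq C\exp\big(\ell\max\{-\re q,0\}-g(|q|)\big)$ for all complex $q$.
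\end{lemma}

\begin{proof}
For large integers $j$ put $c_j=2e/g^{-1}(j)$. The integral condition makes these numbers summable, so we can choose $j_0$ with $\sum_{j\geq j_0}c_j\leq\ell$. Let $H$ be the density of $\sum_{j\geq j_0}c_jU_j$, with $U_j$ independent and uniform on $[0,1]$. The $j$th factor of $\hat H(q)$ has modulus at most $e^{c_j\max\{-\re q,0\}}\min\{1,2/(c_j|q|)\}$. The minimum is at most $1/e$ for $j_0\leq j\leq g(|q|)$.
\end{proof}

The second lemma converts a perturbation $F$ of $p$ into a perturbation of $\nu$. Let $F$ be real and continuous, with compact support in $[0,\infty)$, and write $\Phi(z)=\varphi(z-\mu)$. Let $\kappa:\R\to[0,\infty)$ be even, bounded and $1$-Lipschitz, with $\kappa(0)=0$, and put
\[
\Omega=\{z\neq0:\re z\geq-\kappa(\im z)\}.
\]
For $z\in\Omega$, let $D_z$ be the closed disc with center $z$ and radius $R(z)\in(0,|z|/4]$, where $R$ is a continuous function of $|z|$. All these discs lie in a fixed sector that avoids the negative axis. Assuming that $\Phi$ extends analytically to a neighborhood of their union, define
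\[
A(z)=\sup_{w\in D_z}\big|(z-\mu)(w-\mu)\hat F(\Phi(w))\big|,\qquad B(z)=A(z)\sup_{w\in D_z}|\Phi'(w)|.
\]

\begin{lemma}\label{l:perturb}
Suppose that $A<R$ and that $(1+|z|)^2B(z)$ is bounded on $\Omega$. Then there is a real continuous function $f$ satisfying
\begin{equation}\label{e:f}
|f(x)|\leq\int_\R B(\ii u-\kappa(u))\,e^{-x\kappa(u)}\,\dd u,\qquad x>0,
\end{equation}
with the following property. If $\tilde\nu(\dd x)=\nu(\dd x)+e^{-\mu x}f(x)\,\dd x$ is non-negative, then it is an input with load $\rho$, and $\tilde p=p+F$. If in addition $F\geq0$, then $\tilde\varphi(\alpha)-\varphi(\alpha)\geq(1-\rho)\alpha^2\hat F(\alpha)$ for all $\alpha>0$.
\end{lemma}

\begin{proof}
By Rouch\'e's theorem, the equation
\begin{equation}\label{e:w}
w-z=(z-\mu)(w-\mu)\hat F(\Phi(w))
\end{equation}
has exactly one solution $w(z)$ in $D_z$, which is simple and interior. Uniqueness and the implicit function theorem show that $w(\cdot)$ is continuous on $\Omega$, analytic in its interior, and commutes with conjugation. The same holds for $d(z)=\Phi(w(z))-\Phi(z)$, and $|d|\leq B$.

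By the bound on $B$, the function $d$ is, on $\re z>0$, the Laplace transform of the real continuous function
\[
f(x)=\frac1{2\pi\ii}\int_{1+\ii\R}e^{zx}d(z)\,\dd z .
\]
Since $d$ is bounded near $0$, we may move the contour to the boundary of $\Omega$. This gives \eqref{e:f}; in particular, $f$ is bounded.

From \eqref{e:w} we get $w(\mu)=\mu$, and then $w(z)-z=O((z-\mu)^2)$ near $\mu$. Hence $d(\mu)=d'(\mu)=0$, which says that $e^{-\mu x}f(x)\,\dd x$ has mass zero and first moment zero. If $\tilde\nu\geq0$, it is therefore an input with load $\rho$ and exponent
\[
\tilde\varphi(\alpha)=\varphi(\alpha)+d(\alpha+\mu)=\varphi(\zeta),\qquad\zeta=w(\alpha+\mu)-\mu .
\]
With $q=\tilde\varphi(\alpha)$, equation \eqref{e:w} becomes $\zeta-\alpha=\alpha\zeta\hat F(q)$. So for $\alpha>0$ the real number $\zeta$ is not zero. It is continuous in $\alpha$ and positive for large $\alpha$, hence always positive. Thus $\zeta=\psi(q)$ and $\alpha=\tilde\psi(q)$, and division by $\alpha\zeta$ yields
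\[
1/\tilde\psi(q)=1/\psi(q)+\hat F(q),\qquad q>0.
\]
By \eqref{e:p} and continuity, $\tilde p=p+F$. If $F\geq0$, then $\zeta\geq\alpha$, and $q\leq\alpha$ gives $\zeta-\alpha\geq\alpha^2\hat F(\alpha)$. The last claim now follows from $\varphi'\geq1-\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alias}]
In each case we choose a function $F\not\equiv0$ that vanishes on the grid and is proportional to a small parameter $\eta>0$. We verify the decay of $B$ required by Lemma~\ref{l:perturb}, together with
\begin{equation}\label{e:goal}
A\leq C\eta R,\qquad e^{-\mu x}|f(x)|\,\dd x\leq C\eta\,\nu(\dd x).
\end{equation}
For $\eta\leq1/(2C)$ the lemma then gives an alias $\tilde\nu\neq\nu$ between $\frac12\nu$ and $\frac32\nu$. Constants $C,c>0$ may change from line to line. They never depend on $\eta$, and in part (ii) they do not depend on $\Delta$. Throughout, $z\in\Omega$, $w\in D_z$ and $Q=|z|+1/|z|$.

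Let $\varphi_1(\alpha)=\alpha-\int(1-e^{-\alpha x})\nu_1(\dd x)$. Then
\[
\Phi(w)=\varphi_1(w-\mu)+\chi(w)-\chi(\mu),\qquad
\chi(w)=\begin{cases}a\,\Gamma(-\theta)\,w^\theta,&\theta\neq0,\\-a\log w,&\theta=0.\end{cases}
\]
Fix $\delta\in(0,1/4)$ with $\mu+2\delta<\mu'$. On $\re\alpha\geq-\mu-2\delta$ the function $\varphi_1$ is analytic and has a bounded derivative. By dominated convergence, $\varphi_1(\alpha)/\alpha\to1$ as $|\alpha|\to\infty$ in this half-plane.

\smallskip\noindent\textit{$\circ$~Part (i).}
If $\theta=-1$, take $\kappa=0$ and $R=\delta\min\{|z|^2,1\}$. If $\theta\geq0$, take $\kappa(u)=\min\{|u|,\delta\}$ and $R=\delta\min\{|z|,1\}$. In both cases $\re w\geq-2\delta$, so
\begin{equation}\label{e:Phi}
|\Phi'(w)|\leq C(1+|z|^{-2}),\qquad |w|\leq C(1+|\Phi(w)|).
\end{equation}
Fix $\theta'$ with $\max\{\theta,0\}<\theta'<1$, and put
\[
g(y)=1+y^{\theta'}+\int(1\wedge y^2x^2)\,\nu_1(\dd x).
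\]
Then $g(2y)\leq4g(y)$. Since $\int_0^\infty(1\wedge y^2x^2)y^{-2}\,\dd y=2x$, every positive multiple of $g$ satisfies the conditions of Lemma~\ref{l:bump}. For $v\geq-\mu-2\delta$,
\[
\re\varphi_1(v+\ii u)=\varphi_1(v)-\int e^{-vx}(1-\cos ux)\,\nu_1(\dd x)\geq-Cg(|u|).
\]
Also $\re\chi(w)\geq-Cg(|w|)$. For $\theta\geq0$ this is immediate, and for $\theta=-1$ it follows from $\re(1/z)\geq0$ and $|1/w-1/z|\leq2\delta$. In view of \eqref{e:Phi}, we conclude that
\begin{equation}\label{e:re}
\re\Phi(w)\geq-Cg(|\Phi(w)|).
\end{equation}

Let $e_0=e^{-\Delta\Phi(0)}$ if $\theta>0$, and $e_0=0$ otherwise. For $|z|\leq1$, the difference $e^{-\Delta\Phi(w)}-e_0$ is $O(|z|^\theta)$ if $\theta>0$ and $O(|z|^{a\Delta})$ if $\theta=0$. In these two cases, choose $k\in\N$ so that its $k$th power is $O(|z|^4)$. If $\theta=-1$, take $k=1$. Let $H$ be given by Lemma~\ref{l:bump} for $\ell=\Delta$ and a large multiple of $g$, and define $F$ by
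\[
\hat F(q)=\eta\,(e^{-q\Delta}-e_0)^k\hat H(q).
\]
Then $F$ is a linear combination of the functions $H(\cdot-j\Delta)$, $0\leq j\leq k$, so it vanishes on the grid. If the multiple of $g$ is large enough, \eqref{e:re} shows that $\hat H(\Phi(w))$ is bounded and that $|\hat F(\Phi(w))|\leq C\eta(1+|\Phi(w)|)^{-4}$. Therefore
\[
|\hat F(\Phi(w))|\leq C\eta\,Q^{-4}.
\]
For $|z|\geq1$ this follows from \eqref{e:Phi}. For $|z|\leq1$ it follows from the pole of $\Phi$ if $\theta=-1$, and from the choice of $k$ otherwise.

Hence $A\leq C\eta\min\{|z|^4,|z|^{-2}\}\leq C\eta R$ and $B\leq C\eta Q^{-2}$. By \eqref{e:f}, $|f(x)|\leq C\eta$ if $\theta=-1$, and $|f(x)|\leq C\eta(1+x)^{-3}$ if $\theta\geq0$. In either case $|f(x)|\leq C\eta x^{-1-\theta}$, which proves \eqref{e:goal}.

\smallskip
For part (ii) it suffices, by the last claim of Lemma~\ref{l:perturb}, to establish \eqref{e:goal} for some $F\geq0$ that is supported in $[0,1]$ and has $\int F\geq c\eta\Delta^{2-\beta}$.

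\smallskip\noindent\textit{$\circ$~Part (ii), finite intensity.}
Keep $\kappa=0$ and $R=\delta\min\{|z|^2,1\}$. Now $\Phi(w)=z+a/z+O(1)$, so $\re\Phi(w)\geq-C$. Take $H$ from Lemma~\ref{l:bump} with $\ell=1$ and $g(y)=\sqrt y$. With $\omega=2\pi/\Delta$, put
\[
F(t)=\eta\Delta^2H(t)(1-\cos\omega t).
\]
The integral $\int H(t)(1-\cos\omega t)\,\dd t$ is positive, continuous in $\omega\geq2\pi$, and tends to $1$. Hence $\int F\geq c\eta\Delta^2$.

For $j\in\{-1,0,1\}$ let $Q_j=1+|z+a/z-\ii j\omega|$. Then $Q\leq CQ_0\leq CQ_j/\Delta$, and so
\[
|\hat F(\Phi(w))|\leq C\eta\Delta^2\sum_jQ_j^{-4}\leq C\eta\,Q^{-2}\sum_jQ_j^{-2}.
\]
Since $Q^2=(1+|z|^2)(1+|z|^{-2})$, it follows that $A\leq C\eta R$ and $B\leq C\eta\sum_jQ_j^{-2}$. For fixed $\Delta$ this gives the required decay of $B$. The map $u\mapsto u-a/u$ has derivative at least $1$ on each half-line. Thus \eqref{e:f} yields
\[
|f(x)|\leq C\eta\sum_j\int_\R\big(1+|u-a/u-j\omega|\big)^{-2}\,\dd u\leq C\eta,
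\]
which proves \eqref{e:goal}.

\smallskip\noindent\textit{$\circ$~Part (ii), infinite intensity.}
Up to an additive constant,
\[
\Phi(w)=w+a/w+a_1\Gamma(-\beta)(w+\mu_1-\mu)^\beta,
\]
which is analytic off $(-\infty,0]$. Take
\[
\kappa(u)=\min\{(|u|-1)^+,1/\Delta\},\qquad R=\frac{\min\{Q,1/\Delta\}}{4(1+|z|^{-2})}.
\]
Again $|\Phi'(w)|\leq C(1+|z|^{-2})$, so $|\Phi(w)-\Phi(z)|\leq C/\Delta$. On $\Omega$ we have $\re z\geq-1/\Delta$ and $\re(1/z)\geq-1$. Consequently $\re\Phi(w)\geq-C(1/\Delta+Q^\beta)$. The formula for $\Phi$ also shows that $1+|\Phi(w)|\geq cQ$.

Take $H$ from Lemma~\ref{l:bump} with $\ell=1$ and $g(y)=y^{\beta'}$, where $\beta<\beta'<1$. Put $F(t)=\eta\Delta^{1-\beta}H(t/\Delta)$, so that $\int F=\eta\Delta^{2-\beta}$. Using $\Delta Q^\beta\leq(\Delta Q)^\beta$, we get
\[
|\hat F(\Phi(w))|\leq C\eta\Delta^{2-\beta}\exp\big(C(\Delta Q)^\beta-c(\Delta Q)^{\beta'}\big)\leq C\eta\Delta^{2-\beta}(1+\Delta Q)^{-4}.
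\]
Hence both $B$ and $(1+|z|^{-2})A$ are at most
\[
C\eta\Delta^{2-\beta}Q^2(1+\Delta Q)^{-4}\leq C\eta\min\{Q,1/\Delta\}.
\]
The first expression gives the decay of $B$, and the second gives $A\leq C\eta R$.

It remains to estimate \eqref{e:f}. For $|u|\leq2$, $Q$ is comparable to $1/|u|$, and this range contributes at most $C\eta\Delta^{1-\beta}\leq C\eta$. For $|u|>2$, $Q$ is comparable to $|u|$, and the contribution is at most
\[
C\eta\Delta^{2-\beta}\int_2^\infty\frac{u^2e^{-x\min\{u,1/\Delta\}/2}}{(1+\Delta u)^4}\,\dd u\leq C\eta\Delta^{2-\beta}\min\{\Delta^{-3},x^{-3}\}\leq C\eta\,x^{-1-\beta}.
\]
The density of $\nu$ is at least $c\,e^{-\mu x}(1+x^{-1-\beta})$, so \eqref{e:goal} follows.
\end{proof}

\section{High-frequency central limit theorem}

The ambiguity disappears as the grid is refined. We write $\rightsquigarrow$ for convergence in distribution.

\begin{theorem}\label{t:clt}
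Let $\nu$ be any input and let $\alpha>0$. If $T\to\infty$ and $\Delta=\Delta_T\to0$, then
\[
\sqrt T\,\big(\est(\alpha)-\varphi_\Delta(\alpha)\big)\rightsquigarrow\mathcal N(0,s^2),\qquad
s^2=\frac{\varphi'(\alpha)^2\,\big(2\alpha-\psi(2\varphi(\alpha))\big)}{1-\rho}.
\]
If also $\sqrt T\,\Delta\,b(\Delta)\to0$, then $\varphi_\Delta(\alpha)$ may be replaced by $\varphi(\alpha)$.
\end{theorem}

\begin{remark}
Let $\Delta=T^{-\gamma}$. Since $b(\Delta)\to0$, the last condition holds for every input when $\gamma\geq1/2$. If the Blumenthal--Getoor index is $\beta<1$, then $b(\Delta)=O(\Delta^{1-\beta'})$ for all $\beta'\in(\beta,1)$, and $\gamma>1/(4-2\beta)$ suffices.
\end{remark}

\begin{remark}
The estimator of \cite{nmr} uses about $\xi T$ workload values from the grid, whereas ours uses all $T/\Delta$ indicators. Write $q=\varphi(\alpha)$ and $q_2=\varphi(2\alpha)$. On the scale $\sqrt T$, the variance in their limit theorem is
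\[
s_\xi^2=\frac{q^2}{\alpha(1-\rho)}\Big(2\,\frac{q_2-2q}{q_2}+\frac{\alpha-2q+2q^2/q_2}{\xi}\Big).
\]
We claim that $s^2\leq3s_\xi^2$ for every input and all $\alpha,\xi>0$. The term containing $\xi$ is non-negative because $q_2\leq2\alpha$. Convexity of $\varphi$ gives $2\alpha-\psi(2q)\leq\alpha(q_2-2q)/(q_2-q)$ and $q_2-q\geq\alpha\varphi'(\alpha)$. Hence $s^2/s_\xi^2\leq y(y+1)/2$ with $y=\alpha\varphi'(\alpha)/q$. As $\varphi'$ is concave and positive, $y\leq2$, which proves the claim. For the M/M/1 input $\frac12e^{-x}\,\dd x$ and $\alpha=1$, one finds $s^2\approx0.271$ and $s_\xi^2\approx0.225+0.197/\xi$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
By Theorem~\ref{t:cons}, $\psi_\Delta\to\psi$ locally uniformly. By concavity, $\psi_\Delta'\to\psi'$ locally uniformly on $(0,\infty)$. Concavity also gives, for $v,\epsilon>0$ and large $T$,
\[
v\,\psi_\Delta(\epsilon)/\epsilon\leq T\psi_\Delta(v/T)\leq v/(1-\rho).
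\]
Hence $T\psi_\Delta(v/T)\to v/(1-\rho)$. Taking Laplace transforms, we see that $T^{-1}\sum_{j\leq cT/\Delta}G_j\to c/(1-\rho)$ in probability for each $c>0$. Therefore $m/m_0\to1$ in probability, where $m_0=\lfloor(1-\rho)T/\Delta\rfloor$.

Fix $x\in\R$. Put $q=\varphi(\alpha)$, $q_T=\varphi_\Delta(\alpha)+x/\sqrt T$ and $Z_j=e^{-q_TG_j}-e^{-\alpha\Delta}$. On $\{m\geq1\}$, we have $\est(\alpha)\leq q_T$ if and only if $\sum_{j\leq m}Z_j\leq0$. For large $T$ the $Z_j$ are bounded by $1$, and
\begin{align*}
\E Z_1&=e^{-\Delta\psi_\Delta(q_T)}-e^{-\alpha\Delta}=-\Delta T^{-1/2}\big(x\psi'(q)+o(1)\big),\\
\operatorname{Var}Z_1&=e^{-\Delta\psi_\Delta(2q_T)}-e^{-2\Delta\psi_\Delta(q_T)}=\Delta\big(2\alpha-\psi(2q)+o(1)\big).
\end{align*}
Here $2\alpha-\psi(2q)>0$ by strict concavity of $\psi$. Lindeberg's theorem yields
\[
T^{-1/2}\sum_{j\leq m_0}Z_j\rightsquigarrow\mathcal N\big(-(1-\rho)x\psi'(q),\,(1-\rho)(2\alpha-\psi(2q))\big).
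\]
Since $m/m_0\to1$ in probability, Kolmogorov's maximal inequality allows us to replace $m_0$ by $m$. Hence $\Prob(\est(\alpha)\leq q_T)\to\Prob(\mathcal N(0,s^2)\leq x)$. The last assertion follows from \eqref{e:bracket} and \eqref{e:b}.
\end{proof}

\section{Minimax rate}

Fix $\beta\in[0,1)$, $M>0$ and $\rho_0\in(0,1)$. Let $\mathcal V$ be the class of inputs with $\rho\leq\rho_0$ and $\bar\nu(x)\leq Mx^{-\beta}$ for $x\in(0,1]$. For $\beta=0$ these are the M/G/1 queues with load at most $\rho_0$ and arrival rate at most $M$.

\begin{theorem}\label{t:rate}
Let $\alpha>0$ and $\varepsilon=T^{-1/2}+\Delta^{2-\beta}$. There are $c,C>0$, depending only on $\alpha$ and $\mathcal V$, such that for all $0<\Delta\leq1\leq T$ and $x>0$,
\[
\sup_{\nu\in\mathcal V}\Prob\big(|\est(\alpha)-\varphi(\alpha)|>x\varepsilon\big)\leq\frac Cx,\qquad
\inf_W\sup_{\nu\in\mathcal V}\Prob\big(|W-\varphi(\alpha)|\geq c\varepsilon\big)\geq\frac14 .
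\]
The infimum runs over all estimators $W$, possibly randomized, based on $\one\{V(n\Delta)=0\}$, $n\Delta\leq T$.
\end{theorem}

\begin{remark}
For $\Delta=T^{-\gamma}$, the rate $\sqrt T$ is thus attainable uniformly on $\mathcal V$ if and only if $\gamma\geq1/(4-2\beta)$. The lower bound applies in particular to estimators that use the zeros at Poisson epochs rounded to the grid.
\end{remark}

\begin{proof}
\textit{$\circ$~Upper bound.}
On $\mathcal V$ we have $b(\Delta)\leq M\Delta^{1-\beta}/(1-\beta)$, so \eqref{e:bracket} gives $|\varphi_\Delta(\alpha)-\varphi(\alpha)|\leq C\Delta^{2-\beta}$. It remains to prove that
\begin{equation}\label{e:dev}
\Prob\big(|\est(\alpha)-\varphi_\Delta(\alpha)|>\delta\big)\leq\frac{C}{\delta\sqrt T},\qquad\delta>0 .
\end{equation}
Both $\est(\alpha)$ and $\varphi_\Delta(\alpha)$ lie in $[0,\alpha]$, so we may assume $\delta\leq\alpha$. Let $m_1=\lceil\sqrt T/(\delta\Delta)\rceil$. By Markov's inequality, $\Prob(m<m_1)\leq m_1\E G_1/T\leq C/(\delta\sqrt T)$.

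Suppose that $m\geq m_1$ and that the event in \eqref{e:dev} occurs. Since $\psi_\Delta'\geq1$, one of the values $q=\varphi_\Delta(\alpha)\pm\delta$ lies in $[0,2\alpha]$ and satisfies
\[
\sup_{k\geq m_1}\Big|\frac1k\sum_{j\leq k}e^{-qG_j}-\E e^{-qG_1}\Big|\geq e^{-2\alpha}\Delta\delta .
\]
The sample means form a reverse martingale, and $\operatorname{Var}e^{-qG_1}\leq\E(1-e^{-qG_1})\leq C\Delta$. By Doob's inequality, the last event has probability at most $C/(m_1\Delta\delta^2)\leq C/(\delta\sqrt T)$. This proves \eqref{e:dev}.

\smallskip\noindent\textit{$\circ$~Lower bound.}
It suffices to treat the two terms of $\varepsilon$ separately. Take $\nu$ as in Theorem~\ref{t:alias}(ii) with the given $\beta$, scaled down so that $\frac32\nu\in\mathcal V$. Then $\nu$ and its alias both belong to $\mathcal V$ and give the data the same law. Their exponents at $\alpha$ differ by at least $c\Delta^{2-\beta}$. Under one of the two, any estimator errs by at least half this amount with probability at least $1/2$.

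Next, compare the inputs $ae^{-x}\,\dd x$ and $(1+h)ae^{-x}\,\dd x$, where $h=1/(2\sqrt T)$ and $a\leq1$ is so small that $\frac32ae^{-x}\,\dd x\in\mathcal V$. Their exponents differ by $ha\alpha/(1+\alpha)$. The Kullback--Leibler divergence between the two laws of $J$ on $[0,T]$ is $aT(h-\log(1+h))\leq1/8$. By Pinsker's inequality, the laws of the data are within total variation distance $1/4$. Under one of the two inputs, any estimator therefore errs by at least half the difference with probability at least $3/8$.
\end{proof}

\end{document}
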